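# BANDWIDTH SELECTION BY PERTURBATION: A COUNTEREXAMPLE, AND A SHORT PROOF OF THE $n^{-4/9}$ RATE WITH A FREQUENCY CUT-OFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Wang, Peng, and Wang (2023) select the bandwidth of a kernel density estimator by regressing pilot estimates on randomly perturbed bandwidths. Their main theorem asserts a relative error $O(n^{-4/9})$ when the density has bounded, integrable, continuous derivatives up to order four and the perturbed bandwidths are $O(n^{-2/9})$. We show that this theorem is false. Under its hypotheses, for every symmetric, nonnegative, square-integrable kernel with a finite fourth moment, the relative error tends to $-1$ in probability. We then change one step of the method, discarding frequencies above $n^{1/9}$. For the modified selector the asserted rate holds under the same hypotheses, in probability and in $L^p$ for every finite $p$. The proof rests on one pointwise inequality and uses no limit theorem.

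## 1 INTRODUCTION

A kernel density estimator smooths a sample at a scale called the bandwidth. The asymptotically optimal bandwidth depends on the unknown density $f$ only through $R(f'')=\int (f'')^2$. A plug-in method estimates this number, and the accuracy of that estimate determines the accuracy of the bandwidth.

Park and Marron (1990) and Sheather and Jones (1991) estimate $R(f'')$ with derivatives of a pilot kernel, and Tenreiro (2020) uses Hermite series. Hall and Marron (1987) and Jones and Sheather (1991) study the diagonal terms of the kernel estimates, which have order $1/(nh^5)$ at pilot bandwidth $h$. Chiu (1991) and Wu (1995) control the noise by cutting off the empirical characteristic function at high frequencies. Hjort and Ushakov (1999) use characteristic functions to obtain finite-sample risk bounds for density estimators.

Li et al. (2023) propose a derivative-free plug-in method, the kernel density estimator with bandwidth perturbation (KDE-BP). Their Theorem 1 asserts that its estimate of $R(f'')$ is consistent. Their main result, Theorem 2, asserts that perturbed bandwidths of order $n^{-2/9}$ yield a relative bandwidth error $O(n^{-4/9})$.

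**Both theorems are false as stated, so we cannot give a simpler proof of the original statement.** In this paper, we disprove them and give a short proof of a corrected statement. The smoothness and kernel assumptions are those used by Li et al. and are listed in Section 2.

- With a frequency cut-off at $n^{1/9}$, the method is consistent when the perturbed bandwidths tend to zero. It attains the rate $n^{-4/9}$ when they are $O(n^{-2/9})$ (Theorems 1 and 2).
- Without the cut-off, the estimate of $R(f'')$ diverges whenever the perturbed bandwidths are $o(n^{-1/5})$ (Theorem 3).
- Without the cut-off, no data-independent choice of perturbed bandwidths gives a relative error $o_P(n^{-2/7})$ for all normal densities (Theorem 4).

The cut-off is the device of Chiu (1991), and the divergence comes from the diagonal term studied by Hall and Marron (1987). Our contribution is to identify that term in KDE-BP and to prove the corrected theorem from a deterministic inequality. We know of no earlier correction or alternative proof of the results of Li et al.

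Section 2 fixes the setting. Section 3 introduces the corrected estimator and proves consistency. Section 4 proves the rate, Section 5 treats the original estimator, and Section 6 concludes.

## 2 SETTING AND MOTIVATION

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and write $R(g)=\int g^2$. The following assumptions are in force throughout.

- **(A1)** The density $f$ and its derivatives up to order 4 are bounded, integrable and continuous.
- **(A2)** The kernel $K$ is a symmetric probability density with $R(K)<\infty$ and $\mu_4=\int z^4K(z)\,dz<\infty$.
- **(A3)** The perturbed bandwidths $h_1,\dots,h_n$, which may be random, are positive and not all equal.

Li et al. do not list $\mu_4<\infty$, but their constant $C(x)$ contains $\mu_4$. Assumption (A3) is needed for their regression to be defined. Put
$$\theta=R(f'')>0,\qquad \sigma^2=\int z^2K(z)\,dz,\qquad H=\max_i h_i .$$
We read their hypothesis $h=O(n^{-2/9})$ as $H\le cn^{-2/9}$ for a constant $c$. Remark 1 covers unbounded perturbations.

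The target bandwidth is
$$h_{\rm opt}=\left(\frac{R(K)}{n\sigma^4\theta}\right)^{1/5}. \tag{1}$$
KDE-BP computes $y_i(x)=(nh_i)^{-1}\sum_j K((x-X_j)/h_i)$ and takes the least-squares slope of $y_i(x)$ on $\sigma^2h_i^2/2$. With $s_i=h_i^2$, equation (5) of Li et al. reads
$$\hat f''(x)=\frac{2}{\sigma^2}\,\frac{\sum_{i<j}(s_i-s_j)\,(y_i(x)-y_j(x))}{\sum_{i<j}(s_i-s_j)^2}. \tag{2}$$
Their bandwidth $h_{\rm BP}$ is (1) with $\hat R=R(\hat f'')$ in place of $\theta$.

Their proof applies the central limit theorem to averages of the regression errors, on the grounds that the $h_i$ are i.i.d. However, all the $y_i$ are computed from one sample, so these errors are not independent. Averaging over $i$ does not supply the extra factor $1/n$ in their variance. The noise that remains has integrated variance of order at least $1/(nH^5)$, which is at least of order $n^{1/9}$ under their hypothesis. This noise lies at high frequencies, which suggests removing them.

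Write $\mathcal Fg(t)=\int e^{\mathrm itx}g(x)\,dx$, and let
$$\varphi=\mathcal Ff,\qquad \varphi_n(t)=\frac1n\sum_j e^{\mathrm itX_j},\qquad Z=\varphi_n-\varphi .$$
By (A1), integration by parts and Plancherel's theorem,
$$R(f^{(k)})=\frac1{2\pi}\int t^{2k}|\varphi(t)|^2dt<\infty\quad(0\le k\le4),\qquad |\varphi(t)|\le t^{-4}\int|f''''|. \tag{3}$$
Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable, $1\le p<\infty$. Uniformly in $t$,
$$\mathbb E|Z(t)|^2=\frac{1-|\varphi(t)|^2}{n},\qquad \|Z(t)\|_p\le C_p\,n^{-1/2}. \tag{4}$$
The second bound follows by integrating the inequality of Hoeffding (1963): an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/2}$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or the $h_i$ and may change from line to line.

## 3 PLUG-IN KERNEL DENSITY ESTIMATOR WITH A CUT-OFF

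Algorithm 1 keeps the regression (2) and changes only the integration step. Taking $T=\infty$ would give $\hat R$, by Plancherel's theorem. No derivative of $K$ is needed.

> **Algorithm 1** KDE-BP with a frequency cut-off
>
> **Input:** the sample, the kernel $K$, and the perturbed bandwidths.
>
> **Parameter estimation:** compute $\hat f''$ from (2). With $T=n^{1/9}$, set
> $$\hat R_T=\frac1{2\pi}\int_{-T}^{T}|\mathcal F\hat f''(t)|^2\,dt .$$
>
> **Density estimation:** let $h_T$ be (1) with $\hat R_T$ in place of $\theta$.
>
> **Output:** $h_T$ and the kernel density estimate with this bandwidth.

The first lemma describes the regression exactly. It uses the classical fact that a least-squares slope is a weighted average of chord slopes.

**Lemma 1** There is a real characteristic function $\psi$, determined by $K$ and $h_1,\dots,h_n$, such that
$$\mathcal F\hat f''(t)=-t^2\psi(t)\varphi_n(t),\qquad 0\le1-\psi(t)^2\le\kappa H^2t^2,\qquad \kappa=\frac{\mu_4}{3\sigma^2}.$$

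*Proof.* Regard the sample and the $h_i$ as fixed. We have $\mathcal Fy_i(t)=g_t(s_i)\varphi_n(t)$, where
$$g_t(s)=\int\cos(\sqrt s\,tz)K(z)\,dz,\qquad g_t'(s)=-\frac{t^2}{2}\int\frac{\sin(\sqrt s\,tz)}{\sqrt s\,tz}\,z^2K(z)\,dz .$$
Choose a pair $i<j$ with probability proportional to $(s_i-s_j)^2$, and then choose $W$ uniformly between $s_i$ and $s_j$. A chord slope is an average of the derivative, so (2) gives
$$\mathcal F\hat f''(t)=\frac2{\sigma^2}\,\varphi_n(t)\,\mathbb E\,g_t'(W).$$
Independently, let $U$ be uniform on $[-1,1]$ and let $V$ have density $z^2K(z)/\sigma^2$. Since $(\sin u)/u=\mathbb E\cos(uU)$, the identity holds with $\psi$ the characteristic function of the symmetric variable $Y=\sqrt W\,UV$. Finally,
$$0\le 1-\psi(t)^2\le2(1-\psi(t))\le t^2\,\mathbb EY^2=\kappa t^2\,\mathbb EW\le\kappa H^2t^2. \qquad\square$$

The next inequality is the core of the proof. It involves no probability.

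**Lemma 2** For every sample, every choice of the $h_i$ and every $T>0$,
$$|\hat R_T-\theta|\le\min\{\kappa H^2R(f'''),\,\theta\}+\frac{R(f'''')}{T^4}+\frac{T^4}{\pi}\int_{-T}^T|Z(t)|^2dt .$$

*Proof.* By Lemma 1, $\hat R_T=(2\pi)^{-1}\int_{-T}^Tt^4\psi^2|\varphi_n|^2dt$. For $|t|\le T$, the inequality $2ab\le a^2+b^2$ gives
$$\begin{aligned}
\big|t^4\psi^2|\varphi_n|^2-t^4|\varphi|^2\big|
&\le t^4(1-\psi^2)|\varphi|^2+2t^4|\varphi||Z|+t^4|Z|^2\\
&\le t^4(1-\psi^2)|\varphi|^2+T^{-4}t^8|\varphi|^2+2T^4|Z|^2 .
\end{aligned}$$
For $|t|>T$ we have $t^4|\varphi|^2\le T^{-4}t^8|\varphi|^2$. Integrate, using (3) and $1-\psi^2\le\min\{\kappa H^2t^2,1\}$. $\square$

**Theorem 1** Suppose (A1)–(A3) hold and $T=n^{1/9}$. For each $1\le p<\infty$,
$$\|\hat R_T-\theta\|_p\le C\left(\|\min\{H^2,1\}\|_p+n^{-4/9}\right).$$
In particular, $\mathbb E(\hat R_T-\theta)^2\to0$ if $H\to0$ in probability.

*Proof.* By Minkowski's inequality and (4), the last term in Lemma 2 has $L^p$ norm at most $CT^5/n$. Our choice of $T$ makes $T^{-4}=T^5/n=n^{-4/9}$. The last assertion follows by bounded convergence. $\square$

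## 4 CONVERGENCE RATE OF THE CORRECTED BANDWIDTH

The following is Theorem 2 of Li et al. with $h_T$ in place of $h_{\rm BP}$. They do not specify the sense of the $O$-term, and their argument concerns bias and variance. We bound every moment.

**Theorem 2** Suppose (A1)–(A3) hold, $H\le cn^{-2/9}$ and $T=n^{1/9}$. Then
$$\frac{h_T-h_{\rm opt}}{h_{\rm opt}}=O(n^{-4/9})$$
in probability and in $L^p$ for every $1\le p<\infty$.

*Proof.* Theorem 1 gives $\|\hat R_T-\theta\|_p=O(n^{-4/9})$ for every $p$. The relative error equals $(\theta/\hat R_T)^{1/5}-1$. On the event $\hat R_T\ge\theta/2$, its absolute value is at most $|\hat R_T-\theta|/\theta$, by the mean value theorem. By Markov's inequality, the complementary event has probability $O(n^{-q})$ for every $q$. This proves the rate in probability.

For the moments, it now suffices to bound the relative error by a fixed power of $n$. Fejér's kernel $\int_{-1}^1(1-|t|)e^{\mathrm itx}dt=4x^{-2}\sin^2(x/2)$ is nonnegative and equals 1 at $x=0$. Expanding $|\varphi_n|^2$ and keeping the diagonal terms therefore gives
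$$\int_{-1}^1|\varphi_n|^2dt\ge\int_{-1}^1(1-|t|)|\varphi_n|^2dt\ge\frac1n .$$
The range $|t|\le1/(4n)$ contributes at most $1/(2n)$. For large $n$, Lemma 1 gives $\psi^2\ge1/2$ on $[-1,1]$. Hence $\hat R_T\ge cn^{-5}$, and the relative error is at most $Cn$ in absolute value. $\square$

The proof needs no central limit theorem, delta method or covariance calculation. It also allows the $h_i$ to depend on each other and on the data.

**Remark 1** Two assumptions can be relaxed.

1. The kernel constants in (1) cancel from $h_T/h_{\rm opt}$. The final estimate may thus use a kernel with only a finite second moment, provided the regression uses one satisfying (A2).
2. Lemma 1 holds with $\mathbb EW$ in place of $H^2$, and $\mathbb EW$ is half the least-squares slope of $h_i^4$ on $h_i^2$. Suppose $h_i=n^{-2/9}U_i$, where the $U_i$ are i.i.d., positive and nondegenerate, with a finite sixth moment. The law of large numbers gives $\mathbb EW=O_P(n^{-4/9})$. The rate in probability in Theorem 2, and the conclusion of Theorem 3 below, then hold with the same proofs.

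Table 1 places the results beside the earlier rates, which are quoted from Li et al. and have their own assumptions.

Table 1: Relative error of plug-in bandwidths.

| Method | Relative error |
|---|---|
| Park and Marron | $O_P(n^{-4/13})$ |
| Sheather and Jones | $O_P(n^{-5/14})$ |
| Hermite series | $O_P(n^{-2/5})$ |
| KDE-BP, $H\le cn^{-2/9}$ | tends to $-1$ (Theorem 3) |
| KDE-BP with cut-off, $H\le cn^{-2/9}$ | $O_P(n^{-4/9})$ (Theorem 2) |

We claim no record for the rate. Bickel and Ritov (1988) estimate $R(f'')$ at rate $n^{-8/17}$ over classes of smoothness four, and Chiu (1991) obtains root-$n$ bandwidths for smoother densities. Moreover, our proof is unchanged if $\psi\equiv1$, which gives the ordinary cut-off estimator. The rate is therefore due to the cut-off and not to the perturbation.

## 5 NEGATIVE RESULTS FOR THE ORIGINAL ESTIMATOR

The failure is easiest to see for the Gaussian kernel and fixed $h_i$. In that case $g_t(s)=e^{-st^2/2}$, so $\psi(t)=\mathbb Ee^{-Wt^2/2}\ge e^{-H^2t^2/2}$. Since $\mathbb E|\varphi_n(t)|^2\ge1/n$,
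$$\mathbb E\hat R\ge\frac1{2\pi n}\int t^4e^{-H^2t^2}dt=\frac{3}{8\sqrt\pi\,nH^5}.$$
This tends to infinity when $H\le cn^{-2/9}$. The divergence also holds in probability, for every admissible density and kernel.

**Theorem 3** Suppose (A1)–(A3) hold and $n^{1/5}H\to0$ in probability. Then, in probability,
$$\hat R\to\infty\qquad\text{and}\qquad\frac{h_{\rm BP}-h_{\rm opt}}{h_{\rm opt}}\to-1 .$$

*Proof.* Fix $A>0$, and put $M=An^{1/5}$ and $J=\int_M^{2M}|\varphi_n|^2dt$. With probability tending to one, Lemma 1 gives $\psi^2\ge1/2$ on $[M,2M]$. By symmetry in $t$, this implies
$$\hat R\ge\frac{M^4J}{2\pi}. \tag{5}$$
With $G(x)=\int_M^{2M}\cos(tx)\,dt$, we have
$$J=\frac Mn+\frac2{n^2}\sum_{j<k}G(X_j-X_k).$$
Each summand has mean $\int_M^{2M}|\varphi|^2dt\ge0$, so $\mathbb EJ\ge M/n$.

We bound the variance by the usual count for a U-statistic. Summands with disjoint indices are independent. By Plancherel's theorem, each has second moment at most $(\sup f)R(G)=\pi M\sup f$. By (3),
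$$\sup_x|\mathbb EG(x-X_1)|\le\int_M^{2M}|\varphi|\,dt\le CM^{-3},$$
so two summands sharing exactly one index have covariance at most $CM^{-6}$. There are fewer than $n^3$ such ordered pairs. Therefore
$$\operatorname{Var}J\le C\left(\frac M{n^2}+\frac1{nM^6}\right)=C\left(\frac Mn\right)^2\left(\frac1M+\frac n{M^8}\right)=o\!\left((M/n)^2\right).$$

By Chebyshev's inequality, $J\ge M/(2n)$ with probability tending to one. Then (5) gives $\hat R\ge A^5/(4\pi)$ with probability tending to one. As $A$ is arbitrary, $\hat R\to\infty$ and $h_{\rm BP}/h_{\rm opt}=(\theta/\hat R)^{1/5}\to0$. $\square$

For an explicit counterexample, take $f$ and $K$ standard normal and the $h_i$ i.i.d. uniform on $[n^{-2/9},2n^{-2/9}]$. Then $h=O(n^{-2/9})$, $n^{-2}h^{-5}\to0$ and $nh^9\to0$. The hypotheses of both theorems of Li et al. hold, and both conclusions fail.

Changing the distribution of the perturbed bandwidths does not restore the rate.

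**Theorem 4** Suppose (A2) and (A3) hold, and the $h_i$ are independent of the data, with a joint law that does not depend on $f$. There is an absolute constant $\lambda>1$ such that the relative error of $h_{\rm BP}$ fails to be $o_P(n^{-2/7})$ for at least one of the densities $N(0,1)$ and $N(0,\lambda^2)$.

*Proof.* Condition on the $h_i$. For $\lambda\ge1$, define the smoothing bias and the diagonal term by
$$B_\lambda=\frac1{2\pi}\int t^4(1-\psi^2)e^{-\lambda^2t^2}dt,\qquad D=\frac1{2\pi n}\int t^4\psi^2dt .$$
Here $D<\infty$, because $t^2\psi(t)$ is a linear combination of the square-integrable functions $\mathcal FK(h_it)$.

Let $Y^*$ have characteristic function $\psi^2$, and put $\beta=\mathbb E\min\{(Y^*)^2,1\}$. For all real $t$ and $y$,
$$1-\cos ty\le2(1+t^2)\min\{y^2,1\},\qquad\int_0^1t^4(1-\cos ty)\,dt\ge c\min\{y^2,1\}.$$
The second inequality holds because the integral is continuous, is positive for $y\ne0$, is asymptotic to $y^2/14$ at zero, and tends to $1/5$ at infinity. Taking expectations at $y=Y^*$ gives
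$$1-\psi(t)^2\le2(1+t^2)\beta,\qquad B_1\ge c\beta,\qquad B_\lambda\le C\lambda^{-5}\beta,$$
with absolute constants. Fix $\lambda$ so that $B_\lambda\le B_1/2$. If $\beta\le n^{-2/7}/8$, then $\psi^2\ge1/2$ for $|t|\le n^{1/7}$, and so $D\ge n^{-2/7}/(10\pi)$. Whatever the value of $\beta$, it follows that
$$Q:=B_1+D\ge cn^{-2/7}.$$

For either density, let $B$ be the corresponding one of $B_1$ and $B_\lambda$. Then
$$\Delta:=\hat R-\theta=-B+\frac1{2\pi}\int t^4\psi^2\left(2\operatorname{Re}(\bar\varphi Z)+|Z|^2\right)dt .$$
Since $\int t^4|\varphi|\,dt<\infty$, (4) and Minkowski's inequality give, uniformly in the $h_i$,
$$\mathbb E\Delta=D-B+O(1/n),\qquad\|\Delta\|_2\le B+Cn^{-1/2}+CD\le CQ .$$

Let $m=\max\{|D-B_1|,|D-B_\lambda|\}$. Then $B_1\le2(B_1-B_\lambda)\le4m$ and $D\le m+B_1\le5m$, so $m\ge Q/9$. For large $n$, one of the two densities thus has $\mathbb E|\Delta|\ge Q/10$. For that density, the Cauchy–Schwarz inequality gives
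$$Q/10\le Q/20+\|\Delta\|_2\,\mathbb P(|\Delta|\ge Q/20)^{1/2},$$
and hence $\mathbb P(|\Delta|\ge Q/20)\ge c$.

Add the probabilities for the two densities and average over the $h_i$. This shows that $\Delta$ cannot be $o_P(n^{-2/7})$ for both. Since $\hat R=\theta(h_{\rm BP}/h_{\rm opt})^{-5}$, the same is true of the relative error. $\square$

**Remark 2** Li et al. define each $y_i$ from the whole sample, as in (2). Two other readings would make the $y_i$ independent, and we check both.

Condition on the $h_i$, taken independent of the data, and let $\bar s$ be the mean of the $s_i$. Write $\hat f''=\sum_iw_iy_i$ and set
$$w_i=\frac{2(s_i-\bar s)}{\sigma^2\sum_j(s_j-\bar s)^2},\qquad\xi_i=y_i-\mathbb Ey_i,\qquad\xi=\sum_iw_i\xi_i,\qquad\Sigma=R(K)\sum_i\frac{w_i^2}{h_i}.$$
Neither reading changes $\mathbb Ey_i$. Lemma 1 therefore gives $0\le\theta-R(\mathbb E\hat f'')\le\kappa H^2R(f''')$.

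*(a) One observation per bandwidth.* Their Algorithm 1 could be read as using $y_i(x)=h_i^{-1}K((x-X_i)/h_i)$. Suppose $H\le cn^{-2/9}$. Since $\sum_iw_i^2\ge4/(\sigma^4nH^4)$, we have $\Sigma\to\infty$. From $R(y_i)=R(K)/h_i$ and $R(\mathbb Ey_i)\le R(f)$ we get
$$\sum_iw_i^2R(\xi_i)=\Sigma\,(1+O(H^{1/2})).$$
The inner products $\int\xi_i\xi_j$, $i<j$, are centered and uncorrelated. Conditioning on $\xi_j$ and applying Young's inequality bounds their second moments by $(\sup f)\,\mathbb ER(\xi_j)\le(\sup f)R(K)/h_j$. The cross terms of $R(\xi)$ thus have variance $O(\Sigma\sum_iw_i^2)=O(H\Sigma^2)$. Hence $R(\xi)/\Sigma\to1$ in probability, and again $\hat R^{1/2}\ge R(\xi)^{1/2}-\theta^{1/2}\to\infty$.

*(b) A fresh sample of size $n$ per bandwidth.* Let $h_i=n^{-2/9}U_i$, with the $U_i$ i.i.d. and nondegenerate in a compact subinterval of $(0,\infty)$. The law of large numbers gives $\Sigma=O_P(n^{1/9})$, so $\mathbb ER(\xi)\le\Sigma/n=O_P(n^{-8/9})$. The triangle inequality gives
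$$|\hat R^{1/2}-R(\mathbb E\hat f'')^{1/2}|\le R(\xi)^{1/2}=O_P(n^{-4/9}).$$
The asserted rate does hold in probability under this reading, but the procedure uses $n^2$ observations.

## 6 CONCLUSION

Under (A1)–(A3), with perturbed bandwidths $O(n^{-2/9})$, the KDE-BP bandwidth is inconsistent. A frequency cut-off at $n^{1/9}$ restores the rate $n^{-4/9}$ under the same hypotheses, and Lemma 2 reduces the proof to balancing $T^{-4}$ against $T^5/n$. Our results are asymptotic and do not assess the simulations of Li et al. Data-dependent tuning of the uncut estimator at larger bandwidths is not covered by our negative results. A data-driven cut-off, along the lines of Wu (1995), would be a natural next step.
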